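\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\sh}{\mathsf T}
\title{Instance-Optimal Private Mean Estimation for Discrete Data:\\The Sharp Constant Is Nowhere Smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a mean under pure differential privacy in the add-remove model when the records lie in $\{0,\dots,m\}$.
For records that range over an interval, Takakura recently found the instance-optimal leading constant, which is a piecewise quadratic function of the mean.
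We determine how far it can be lowered for discrete records.
The improvement is positive at every rational mean, and its largest possible value is $1/12$.
As $\eps\to0$, it tends to $1/(12\ell^2)$ at a mean with denominator $\ell$ and to zero at an irrational mean.
We then prove that, for every $\eps$ and $m$, the optimal constant is not twice continuously differentiable on any interval and that its H\"older exponent is exactly $2/3$.
Both statements already hold for a single proportion.
\end{abstract}

\section{Introduction}
Many published averages are averages of small integers, such as proportions, ratings, and numbers of visits.
Differential privacy (DP)~\citep{dwork} limits what such a release reveals about one record.
In its \textit{add-remove model} the dataset size $n$ is protected as well, so a mean is a ratio of two private quantities.

\citet{kulesza} found the worst-case error of mean estimation in this model.
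\citet{takakura} went on to find the optimal error near each dataset.
For records in $[0,m]$ with mean $\mu$, the local minimax mean squared error is asymptotically
\[
\Delta^2v_\eps/n^2,\qquad \Delta=\max\{\mu,m-\mu\},
\]
where $v_\eps$ is the variance of the optimal staircase noise.
One self-calibrating mechanism attains this error for all $\mu$.

The lower bound in that work inserts records whose values become dense in an interval.
It does not apply when the records are known to be integers.
This leads to our question:
\textit{By how much can the constant $\Delta^2v_\eps$ be improved for discrete data, and what replaces it?}

The answer depends on the arithmetic of the mean.
Inserting or deleting a record $i$ moves the mean by about $\pm(i-\mu)/n$.
The numbers $i-\mu$ generate a lattice when $\mu$ is rational and a dense subgroup of $\R$ otherwise.
This effect is specific to the add-remove model, since a swap moves the mean by a multiple of $1/n$ whatever $\mu$ is.

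We prove the following results about the optimal constant $V(\mu)$.
\begin{itemize}
\item We characterize $V(\mu)$ by a noise design problem and attain it with a single mechanism. This step adapts the arguments of \citet{takakura}.
\item We show that $\Delta^2v_\eps-V(\mu)$ is at most $1/12$, that this bound is attained, and that the difference is positive for every rational mean and every proportion. We also find its exact high-privacy limit and the exact low-privacy asymptotics of $V$.
\item Our main result is that $V$ is not $C^2$ on any interval, for all $\eps$ and $m$. Thus no piecewise smooth formula can replace $\Delta^2v_\eps$. We also locate cusps of order $2/3$. For a proportion with denominator $\ell<\sinh(\eps/2)/\sqrt2$, there is a cusp if and only if $\ell$ is even.
\end{itemize}

\subsection{Related Work}
\paragraph{Instance optimality.}
Inverse sensitivity and its refinements~\citep{asi,durfee} give nearly instance-optimal mechanisms for general statistics, without exact constants.
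The closest work is \citet{takakura}.
We use its risk criterion, its averaging argument, and its preliminary estimator.

\paragraph{Optimal noise for discrete queries.}
Geometric noise is optimal for a count~\citep{ghosh}.
Staircase noise is optimal when a query can change by any real number, or any integer, up to its sensitivity~\citep{geng}.
\citet{harrison} use sums of scaled geometric variables in the low-privacy regime, and we borrow this construction.
They and \citet{hillebrand} also turn discrete noise into continuous noise by adding an independent variable, an idea that we use for a lower bound.
\citet{kadam} optimize noise on a finite set by linear programming.
In these works the possible changes of the query are fixed.
Here they move with $\mu$, and to our knowledge the resulting dependence of the optimal error has not been studied.

\paragraph{Variational problems with resonances.}
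Minimal energies that are singular at rational parameters are familiar from Aubry--Mather theory~\citep{mather}, although we use no result from it.
Our proof combines strict complementarity~\citep{goldman} with localization near the minima of a potential, in the spirit of \citet{simon}.

\section{Problem Settings}
Fix an integer $m\ge1$ and $\eps>0$.
A dataset $D$ is a finite multiset in $\{0,\dots,m\}$, with mean $\mu(D)$.
The case $m=1$ is the estimation of a proportion.
Two datasets are neighbors if they differ by one insertion or deletion.
A mechanism $A$ is $\eps$-DP if $\PP(A(D)\in S)\le e^\eps\PP(A(E)\in S)$ for all neighbors $D,E$ and measurable $S$.
Write $L(A,D)=\E(A(D)-\mu(D))^2$.

\begin{definition}[Normalized local risk~\citep{takakura}]
Let $|D|=n>k$, and let $B_k(D)$ consist of the datasets within $k$ insertions and deletions of $D$. Set
\[
\mathcal R_{n,k}(D)=\inf_{A\ \eps\text{-DP}}\ \sup_{E\in B_k(D)}n^2L(A,E).
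\]
\end{definition}
The only change from \citet{takakura} is that all records, including the inserted ones, are integers.
Unless stated otherwise, the constants $c,C>0$ may depend on $\eps$ and $m$.

\section{Preliminaries}
\subsection{Geometric and Staircase Noise}
Put $q=e^{-\eps}$ and $b=q/(1-q)$.
A random vector $Z$ \emph{hides} a vector $t$ (at level $\eps$) if
\[
\PP(Z\in S\pm t)\ge q\,\PP(Z\in S)\qquad\text{for both signs and all Borel sets }S.
\]
Adding a constant or an independent variable preserves this property.
Geometric noise, with mass proportional to $q^{|j|}$ on $\Z$, hides $1$ and has variance
\[
\sigma^2=2b(b+1)=\frac1{2\sinh^2(\eps/2)}.
\]

For $0<\gamma\le1$, staircase noise $T_\gamma$ has density proportional to $\sum_{j\ge0}q^j\one\{|z|\le j+\gamma\}$.
It hides every $t\in[-1,1]$.
Let $u=b+\gamma$ and $u_*=(b(b+\frac12)(b+1))^{1/3}$.
Summing the series gives its variance:
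\begin{equation}\label{eq:stair}
v(\gamma)=b(b+1)+\frac{u^2}3+\frac{2u_*^3}{3u}
=v_\eps+(u-u_*)^2\,\frac{u+2u_*}{3u},\qquad v_\eps=b(b+1)+u_*^2 .
\end{equation}
The best parameter is $\gamma_\eps=u_*-b\in(0,\frac12)$.
Moreover $v(\frac12)=\sigma^2+\frac1{12}$, and $v(\frac12)-v_\eps\to0$ as $\eps\to0$.
\citet{geng} prove that any real $Z$ hiding all $t\in[-\Delta,\Delta]$ satisfies $\E Z^2\ge\Delta^2v_\eps$.

\subsection{Preliminary Estimation with an Adaptive Budget}\label{sec:pilot}
\citet[Section 5.3 and Appendix D.4]{takakura} constructs a procedure that returns a budget $\beta\in\{\eps/2,\eps/4,\dots\}$ and estimates $\bar n\ge1$ and $\bar\mu\in[0,m]$.
It has two properties.
First, for each $\beta_0$, an output event contained in $\{\beta=\beta_0\}$ has probabilities within a factor $e^{\beta_0}$ on neighboring datasets.
Second, uniformly over datasets of size $n$, there is an event $\mathcal G$ of probability $1-O(e^{-cn^{3/5}})$ on which $\beta=\Theta(n^{-2/5})$ and $\bar n\ge n/2$, and
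\begin{equation}\label{eq:pilot}
\E[(\bar n-n)^4\one_{\mathcal G}]=O(n^{8/5}),\qquad
\E[(\bar\mu-\mu(D))^4\one_{\mathcal G}]=O(n^{-12/5}).
\end{equation}

\section{Sharp Local Minimax Constant}
For $\mu\in[0,m]$, define
\[
V(\mu)=V_\eps(\mu)=\inf\{\E Z^2:\ Z\text{ hides }i-\mu\text{ for }i=0,\dots,m\}.
\]
Then $V(\mu)=V(m-\mu)\le\Delta^2v_\eps$.
We first record that $V$ is stable in both parameters.

\begin{lemma}[Continuity]\label{lem:cont}
For $\mu,\mu'\in[0,m]$ and $0\le\beta\le\eps/2$,
\[
V_{\eps-\beta}(\mu)\le V_\eps(\mu)+C\beta,\qquad |V(\mu')-V(\mu)|\le C|\mu'-\mu|^{2/3}.
\]
\end{lemma}

Our mechanism $A_*$ is the two-phase estimator of \citet{takakura} with a different noise.

\paragraph{Phase 1.}
Obtain $(\beta,\bar n,\bar\mu)$ as in Section~\ref{sec:pilot}.
Round $\bar\mu$ down to a multiple $\tilde\mu$ of $1/\lceil\beta^{-2}\rceil$.

\paragraph{Phase 2.}
Draw a centered $Z$ that hides every $i-\tilde\mu$ at level $\eps-\beta$ and has $\E Z^2\le V_{\eps-\beta}(\tilde\mu)+\beta$.
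Its law is fixed in advance for each of the countably many pairs $(\beta,\tilde\mu)$.
Output the projection onto $[0,m]$ of
\[
\tilde\mu+\frac1{\bar n}\Big(\sum_{x\in D}(x-\tilde\mu)+Z\Big).
\]

\begin{theorem}[Optimal constant for discrete data]\label{thm:risk}
Suppose that $|D_n|=n$, $\mu(D_n)\to\mu$, $k_n\to\infty$, and $k_n/n\to0$.
Then $\mathcal R_{n,k_n}(D_n)\to V(\mu)$.
The mechanism $A_*$ is $\eps$-DP and satisfies $n^2L(A_*,D)\le V(\mu(D))+O(n^{-2/5})$ uniformly over $|D|=n$.
\end{theorem}
Appendix~\ref{app:risk} proves Lemma~\ref{lem:cont} and Theorem~\ref{thm:risk}.

\section{Size of the Improvement}
Let $\Gamma(\mu)=\Delta^2v_\eps-V(\mu)$ be the improvement over the constant for interval data.

\begin{theorem}[Sharp bounds on the improvement]\label{thm:gap}
Let $\mu\in[0,m]$.
\begin{enumerate}
\item[(a)] $0\le\Gamma(\mu)\le1/12$. The upper bound is attained when $\mu$ and $2\Delta\gamma_\eps$ are integers.
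\item[(b)] If $\ell$ and $\ell\mu$ are integers and $\ell\Delta\gamma_\eps\ge1$, then $\Gamma(\mu)\ge1/(96\ell^2)$. In particular, $\Gamma>0$ at every rational mean. If $m=1$, then $\Gamma>0$ everywhere.
\item[(c)] As $\eps\to0$,
\[
\Gamma(\mu)\longrightarrow
\begin{cases}
1/(12\ell^2)&\text{if $\mu$ has denominator $\ell$ in lowest terms},\\
0&\text{if $\mu$ is irrational.}
\end{cases}
\]
\item[(d)] As $\eps\to\infty$, $V(\mu)\sim2e^{-\eps}\sum_tt^2$, where $t$ runs over the distinct values of $|i-\mu|$.
For all parameters, $V(\mu)$ is within an absolute constant factor of $\min\{\Delta^2v_\eps,m^3\sigma^2\}$ and is at most this minimum.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Adding uniform noise of width one to any feasible $Z$ makes it hide all of $[-\Delta,\Delta]$, even for irrational $\mu$.
Conversely, at a rational mean we can remove a uniform summand of width $1/\ell$ from a staircase variable.
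For the matching bound in (c), we compare $\E Z^2$ with the squared distance from $Z$ to $\Delta\Z$.
Appendix~\ref{app:gap} has the full proof.
\end{proof}

\paragraph{Comparison with the Staircase Estimator.}
By (d), the constant of \citet{takakura} can be lowered by a factor of order $\max\{1,e^{\eps/3}/m\}$ and no more.
For a balanced proportion at $\eps=8$, geometric noise already lowers it by the factor $v_8/\sigma^2>5$.
The number $1/12$ in (a) is Sheppard's correction for grouped data, and the limit in (c) is $1/12$ times the square of Thomae's function.

\section{Irregularity of the Optimal Constant}
The limit in Theorem~\ref{thm:gap}(c) is discontinuous at every rational, whereas $V$ is continuous for each fixed $\eps$.
We now show that a dense set of singularities remains at every privacy level.

\begin{theorem}[Nowhere smoothness]\label{thm:smooth}
For every $\eps>0$ and $m\ge1$, there is no nonempty open interval on which $V$ is twice continuously differentiable.
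\end{theorem}

Say that $V$ has a \emph{cusp} at $\mu$ if, for some $c>0$ depending also on $\mu$,
\[
V(\mu')\ge V(\mu)+c|\mu'-\mu|^{2/3}\qquad\text{for all $\mu'$ near $\mu$.}
\]
By Lemma~\ref{lem:cont}, no faster growth is possible.

\begin{theorem}[Cusps at rational means]\label{thm:cusp}
Let $\mu\in(0,m)$ have denominator $\ell$ in lowest terms.
Either $V$ has a cusp at $\mu$, or some quadratic polynomial majorizes $V$ and equals it at $\mu$. Furthermore:
\begin{enumerate}
\item[(a)] There is always a cusp at $\mu=m/2$.
\item[(b)] There is a cusp if $\ell$ is even and $\ell<\sinh(\eps/2)/\sqrt{2m^3}$.
\item[(c)] There is no cusp if $m=1$ and $\ell$ is odd.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline for Theorems~\ref{thm:smooth} and~\ref{thm:cusp}]
At a rational mean, the noise design problem reduces to linear programs on cosets of a lattice.
Some privacy constraints hold with equality in every optimal solution.
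They may form a cycle that no longer closes when $\mu$ moves by $\delta$.
Following such a cycle forces the noise either to leave its lattice or to waste privacy, and the two costs balance at $|\delta|^{2/3}$.

If some optimal coset has no such cycle, a fixed noise added to the count and the sum is optimal at $\mu$.
Its error is a quadratic function of the mean.
We show that, when $V$ is twice differentiable at $\mu$, this quadratic can be taken to be the Taylor polynomial of $V$.
A $C^2$ function lying below all of its second-order Taylor polynomials is itself quadratic.
One fixed noise would then be optimal at two rational means, which forces incompatible tails.
Appendix~\ref{app:smooth} has the full proofs.
\end{proof}

\section{Conclusion}
For integer records, the instance-optimal constant of \citet{takakura} can be improved at every rational mean, by at most $1/12$.
The improved constant is attained by one mechanism, but it is not smooth on any interval.
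Our results concern the mean only.
We have not determined whether the cusps are dense for a fixed $\eps$, or whether $V$ is differentiable almost everywhere.

\appendix
\section{Proofs for the Local Minimax Constant}\label{app:risk}
\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $Z$ hide every $i-\mu$.
Let $Y=\sum_i(i-\mu)G_i$, where the $G_i$ are geometric noises at level $\eps/2$, independent of each other and of $Z$.
Then $\PP(Y=0)\ge c_0:=\tanh(\eps/4)^{m+1}$.
Let $P$ and $P'$ be the laws of $Z$ and $Z+Y$, and put $P_s=(1-s)P+sP'$.
Since $P'\ge c_0P$, we have $P'\ge c_0P_s$.
For $t=\pm(i-\mu)$,
\[
P_s(S+t)\ge(1-s)qP(S)+s\sqrt q\,P'(S)\ge\big(q+sc_0(\sqrt q-q)\big)P_s(S).
\]
The second moment of $P_s$ is $\E Z^2+s\E Y^2$.
Taking $s=C\beta$ proves the first claim for small $\beta$.
For other $\beta$ it follows from $V_{\eps-\beta}\le m^2v_{\eps/2}$.

Now let $Z$ hide every $i-\mu$ at level $\eps-\beta$, and let $Y$ be independent Laplace noise of scale $1/\beta$.
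Then $Z+(\mu-\mu')Y$ hides every $i-\mu'$ at level $\eps$.
Hence $V(\mu')\le V(\mu)+C\beta+2(\mu-\mu')^2/\beta^2$.
Take $\beta=\min\{\eps/2,|\mu-\mu'|^{2/3}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Upper bound.}
Given the output of Phase 1, Phase 2 is $(\eps-\beta)$-DP.
Multiplying the two privacy factors for each value of $\beta$ shows that $A_*$ is $\eps$-DP.
Write $\mu=\mu(D)$.
Before projection, the conditional mean squared error times $n^2$ is
\[
(n/\bar n)^2\big[(\bar n-n)^2(\tilde\mu-\mu)^2+\E Z^2\big].
\]
Lemma~\ref{lem:cont} gives $\E Z^2\le V(\mu)+C\beta+C|\tilde\mu-\mu|^{2/3}$.
On $\mathcal G$ we have $|\tilde\mu-\bar\mu|=O(n^{-4/5})$ and $(n/\bar n)^2\le\min\{4,1+C|\bar n-n|/n\}$.
By \eqref{eq:pilot} and H\"older's inequality, $\mathcal G$ contributes at most $V(\mu)+O(n^{-2/5})$.
After projection, its complement contributes at most $n^2m^2\PP(\mathcal G^c)$.
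This proves the uniform bound.
Continuity of $V$ then gives the upper bound on $\mathcal R_{n,k_n}(D_n)$.

\emph{Lower bound.}
Suppose that, along a subsequence, $\eps$-DP mechanisms $A_n$ satisfy $n^2L(A_n,E)\le r$ on $B_{k_n}(D_n)$.
Let $w=\lfloor k_n/(m+1)\rfloor$, and let $h$ be uniform on $\{0,\dots,w-1\}^{m+1}$.
Form $D^h$ by adding $h_i$ copies of each $i$ to $D_n$, and put $Z_n=n(A_n(D^h)-\mu(D^h))$.
Then $\E Z_n^2\le r$, so a further subsequence converges in law to some $Z$ with $\E Z^2\le r$.

Uniformly in $h$, we have $n(\mu(D^{h+e_i})-\mu(D^h))\to i-\mu$.
The laws of $h$ and $h+e_i$ are at total variation distance $1/w\to0$.
For bounded Lipschitz $\varphi\ge0$, privacy therefore gives
\[
q\,\E\varphi(Z_n)-o(1)\le\E\varphi(Z_n+i-\mu)\le q^{-1}\E\varphi(Z_n)+o(1).
\]
Thus $Z$ hides every $i-\mu$, and $r\ge V(\mu)$.
\end{proof}

\section{Proofs for the Size of the Improvement}\label{app:gap}
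\subsection{The Bound $1/12$ and Rational Means}
Let $Z$ hide every $i-\mu$, and let $U$ be independent and uniform on $(-\frac12,\frac12]$.
The density of $Z+U$ at $y$ is $\PP(Z\in I)$, where $I=[y-\frac12,y+\frac12)$.
Let $t=i-\mu+s$ with $0\le i<m$ and $0\le s\le1$.
Split $I$ into its initial part $I_1$ of length $s$ and the rest $I_2$.
Then $I+t$ is the disjoint union of $I_2+(i-\mu)$ and $I_1+(i+1-\mu)$.
So $Z+U$ hides every $t\in[-\mu,m-\mu]$, and hence every $t\in[-\Delta,\Delta]$.
This gives $\E Z^2+\frac1{12}\ge\Delta^2v_\eps$.

Next let $\ell\mu\in\Z$, $N=\ell\Delta$, and $\gamma=k/(2N)$ with an integer $1\le k\le2N$.
All jumps of the density of $\Delta T_\gamma$ are congruent modulo $1/\ell$.
Therefore $\Delta T_\gamma$ has the law of an independent sum $Z+U/\ell$, with $Z$ supported on the midpoints of the cells of length $1/\ell$.
This $Z$ hides all multiples of $1/\ell$ in $[-\Delta,\Delta]$, so
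\begin{equation}\label{eq:lattice}
\Gamma(\mu)\ge\frac1{12\ell^2}-\Delta^2\big(v(\gamma)-v_\eps\big).
\end{equation}
Taking $\ell=1$ and $\gamma=\gamma_\eps$ completes (a).
If $N\gamma_\eps\ge1$, choose $\gamma\ge1/N$ with $|\gamma-\gamma_\eps|\le1/(4N)$.
Then $(u+2u_*)/(3u)\le7/6$ in \eqref{eq:stair}, and \eqref{eq:lattice} gives $\Gamma\ge(\frac1{12}-\frac7{96})/\ell^2=1/(96\ell^2)$.
Any multiple of the denominator may serve as $\ell$, so every rational is covered.

\subsection{Strict Improvement for Every Proportion}
Let $m=1$.
By symmetry and the rational case, assume $\mu<\frac12$.
After division by $\Delta$, the shifts are $1$ and $r=\mu/\Delta<1$.
Write $\gamma=\gamma_\eps$ and $J(z)=\operatorname{sgn}(z)\lceil|z|-\gamma\rceil$, so that $T_\gamma$ has density proportional to $q^{|J(z)|}$.
If $0\le t\le1$ and $|J(z+t)|\ne|J(z)|$, then $J(z+t)=J(z)+1$.
For $t\in\{1,r\}$, the quantity $z-J(z)$ is then unchanged modulo $1-r$.
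Hence, for bounded $(1-r)$-periodic $\varphi$ and small $s>0$, the density proportional to
\[
q^{|J(z)|}\big(1-s\,\varphi(z-J(z))\big)
\]
still hides $1$ and $r$.

Let $F(z)=z^2-v_\eps$ and $H(z)=\sum_{j\ge0}q^jF(z+j)=((z+b)^2-u_*^2)/(1-q)$.
The image of $q^{|J|}F\,dz$ under $z\mapsto z-J(z)$ has total mass zero and density
\[
\Phi(y)=F(y)\one_{[-\gamma,\gamma]}(y)+qH(1+y)\one_{(\gamma-1,\gamma]}(y)+qH(1-y)\one_{[-\gamma,1-\gamma)}(y).
\]
Since $H(\gamma)=0$ and $F(y)+qH(1+y)=H(y)$, the function $\Phi$ is continuous and piecewise quadratic.
Its derivative jumps by $-H'(\gamma)$ at $\pm\gamma$ and by $qH'(\gamma)$ at $\pm(1-\gamma)$.
These jumps have a nonzero sum, so $\varphi(y)=\sum_{j\in\Z}\Phi(y+j(1-r))$ is not identically zero.
With this $\varphi$, the integral of $F$ against the perturbed function is $-s\int_0^{1-r}\varphi^2<0$.
This completes (b).

\subsection{The High-Privacy Limit}
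Let $\|y\|$ be the distance from $y$ to $\Z$.
We claim that every $Y$ hiding $1$ satisfies
\begin{equation}\label{eq:geom}
\E Y^2\ge\sigma^2+\E\|Y\|^2.
\end{equation}
Define $\phi(y)=(y^2-\|y\|^2+b(2y-1))/(1-q)$ for $y\ge\frac12$, and $\phi(y)=0$ otherwise.
Then $\phi\ge0$.
Substitution in the cases $|y|\le\frac12$ and $|y|>\frac12$ gives
\[
y^2-\sigma^2-\|y\|^2=[\phi(y)-q\phi(y+1)]+[\phi(-y)-q\phi(1-y)].
\]
If $\E Y^2<\infty$, each bracket has nonnegative expectation, which proves \eqref{eq:geom}.

Take $Y=Z/\Delta$, where $Z$ is feasible and within $\eps$ of optimal.
As $\eps\to0$, every weak limit of the law of $Y$ modulo $1$ is invariant under the group $(\Z+\mu\Z)/\Delta$.
If $\mu$ is irrational, the limit is uniform and $\E\|Y\|^2\to\frac1{12}$.
If $\mu$ has denominator $\ell$, the group is $N^{-1}\Z$ with $N=\ell\Delta$.
Since $N$ points with spacing $1/N$ have variance $(1-N^{-2})/12$, this number bounds $\liminf\E\|Y\|^2$ from below.
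Together with $v_\eps\le\sigma^2+\frac1{12}$, this gives the upper bounds in (c).
The lower bounds follow from $\Gamma\ge0$ and from \eqref{eq:lattice} with $\gamma=\frac12$.

\subsection{The Low-Privacy Regime}
Let $t$ run over the distinct nonzero values of $|i-\mu|$, and let $G_t$ be independent geometric noises.
The variable $\sum_ttG_t$ is feasible, so $V\le\sigma^2\sum_tt^2\le m^3\sigma^2$.
For small fixed $\eta$, the intervals of radius $\eta$ around the points $\pm t$ are disjoint.
Thus any feasible $Z$ satisfies
\[
\E Z^2\ge2q\,\PP(|Z|<\eta)\sum_t(t-\eta)^2.
\]
By Chebyshev's inequality, letting $\eps\to\infty$ and then $\eta\to0$ gives the asymptotic formula.

It remains to prove the uniform lower bound.
If $\Delta^2v_\eps\ge\frac16$, part (a) gives $V\ge\Delta^2v_\eps/2$.
Otherwise $b\le v_\eps<\frac23$, so $\sigma^2\le6q$.
Then either $\E Z^2\ge\frac1{32}\ge\frac3{16}\Delta^2v_\eps$, or $\PP(|Z|<\frac14)\ge\frac12$.
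In the latter case $\E Z^2\ge\frac q2\sum_i(|i-\mu|-\frac14)_+^2$, which is at least an absolute constant times $m^3\sigma^2$. \qed

\section{Proofs for the Irregularity of the Optimal Constant}\label{app:smooth}
For $\alpha>0$, let $W(\alpha)$ be the infimum of $\E Z^2$ over the $Z$ that hide $1-i\alpha$ for $i=0,\dots,m$.
Then
\begin{equation}\label{eq:VW}
V(\mu)=(m-\mu)^2\,W\big(1/(m-\mu)\big)\qquad(\mu<m).
\end{equation}
By symmetry it suffices to study $W$ near points of $[1/m,2/m]$.
Fix a rational $\alpha$ in this range, with denominator $N$, and put $\omega=W(\alpha)$ and $\Lambda=N^{-1}\Z$.
In this appendix, constants may also depend on $\alpha$.

\subsection{Linear Programs on a Lattice}
For an \emph{offset} $\theta\in\R/\Lambda$, form a directed multigraph on $\theta+\Lambda$.
For every $x$, $i$, and sign, it has an edge $e$ from $x$ to $x\pm(1-i\alpha)$ with \emph{label} $\kappa_e=\mp i$.
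When $\alpha$ changes by $\delta$, the corresponding shift changes by $\kappa_e\delta$.
Edges with label zero are \emph{unit edges}.
The graph is connected, and all edges have length at most $1$.
Let $d$ be its graph distance.

For an edge $e$ from $x$ to $y$, put $s_e(g)=g(y)-qg(x)$.
Call $g\ge0$ \emph{admissible} if all $s_e(g)\ge0$.
Let $\omega_\theta\ge\omega$ be the infimum of $\sum_xx^2g(x)$ over admissible probability vectors.
An edge is \emph{rigid} if $s_e(g)=0$ for every minimizer $g$.
Put $F(x)=x^2-\omega_\theta$ and $M=\sqrt{\omega_\theta}+2mN$.
The set $K=\{x\in\theta+\Lambda:F(x)\le0\}$ is finite and nonempty.

\begin{lemma}[Structure of the lattice problem]\label{lem:lp}
Minimizers exist, and each satisfies $g(x)=\max_{y\in K}g(y)q^{d(x,y)}$.
Every outward unit edge ending at $|x|>M$ is rigid.
For every $B\ge M$, there are weights $\lambda_e\ge0$ such that
\begin{equation}\label{eq:dual}
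\sum_xF(x)g(x)=\sum_e\lambda_es_e(g)\qquad\text{whenever }\sum_x(1+x^2)|g(x)|<\infty.
\end{equation}
The weights are positive on the rigid edges inside $[-B,B]$ and of order $x^2$ on the outward unit edges ending at $|x|>B$.
They vanish on all other edges not contained in $[-B,B]$.
\end{lemma}

\begin{proof}
Steps commute, and $N$ equal non-unit steps can be replaced by at most $N$ unit steps.
So any two vertices are joined by a shortest path that takes fewer than $2mN$ non-unit steps and then unit steps in one direction.
If it starts at $y\in K$ and ends in $I=[-B,B]\cap(\theta+\Lambda)$, it stays in $I$.
If it ends at $x>M$, its last step is $+1$, and so $d(x,y)=d(x-1,y)+1$.
The case $x<-M$ is symmetric.

Let $\mathcal P$ be the cone of $g\in\R^I$ with $s_e(g)\ge0$ for all edges inside $I$.
These inequalities imply $g\ge0$.
For $g\in\mathcal P$, set $\hat g(x)=\max_{y\in K}g(y)q^{d(x,y)}$ on the whole coset.
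Then $\hat g$ is admissible, $\hat g\le g$ on $I$, and $\hat g=g$ on $K$.
Also $s_e(\hat g)=0$ on the outward unit edges ending at $|x|>M$.

If $g$ is admissible on the whole coset, then $0\le\sum F\hat g\le\sum Fg$.
The second inequality is strict unless $g=\hat g$, because $F>0$ off $K$.
Since $F$ is bounded away from zero off $K$, a minimizing sequence has mass bounded below on $K$.
Taking a limit on $K$, extending it, and normalizing gives a minimizer.
This proves the first two sentences of the lemma.

Let $H(t)=\sum_{j\ge0}q^jF(t+j)$, and give weight $H(|x|)$ to the outward unit edge ending at $|x|>B$.
As $F(t)=H(t)-qH(t+1)$, subtracting these terms from $\sum Fg$ leaves
\[
\Psi(g)=\sum_{x\in I}\big(F(x)+qH(|x|+1)\one\{|x|>B-1\}\big)g(x).
\]
The coefficients are positive off $K$.
Hence $\Psi(g)\ge\Psi(\hat g)=\sum F\hat g\ge0$ on $\mathcal P$, and $\Psi(g)=0$ only if $g$ is the restriction of a multiple of a minimizer.
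The cone $\mathcal P$ has finitely many extreme rays.
So for small $\tau>0$, the functional $\Psi-\tau\sum s_e$, with the sum over the rigid edges inside $I$, is nonnegative on $\mathcal P$.
By Farkas' lemma it is a nonnegative combination of the $s_e$ with $e$ inside $I$.
\end{proof}

\subsection{Locked and Free Offsets}\label{app:free}
Suppose that $\theta$ is \emph{optimal}, meaning $\omega_\theta=\omega$.
Ignoring directions, the rigid edges split the vertices into finitely many components $U$.
The \emph{winding} of a walk is the sum of its labels, where an edge traversed backwards contributes $-\kappa_e$.
Call $\theta$ \emph{locked} if some closed walk of rigid edges has nonzero winding, and \emph{free} otherwise.

All minimizers have geometric tails, so the edges fall into finitely many classes on each of which every minimizer has a constant ratio $g(y)/g(x)$.
Averaging finitely many minimizers gives a minimizer $g^*>0$ whose ratios on non-rigid edges exceed $q$ by a fixed amount.
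Multiplying $g^*$ on one component by a factor near $1$ preserves admissibility.
The factor can lie on either side of $1$, so the normalized result is again a minimizer.
Every minimizer has mean zero, since centering it would otherwise give a value below $\omega$.
Consequently,
\begin{equation}\label{eq:mean}
\sum_{x\in U}x\,g^*(x)=0\qquad\text{for every component }U.
\end{equation}

Choose $B$ so large that the rigid edges of positive weight connect each component and, if $\theta$ is locked, contain a closed walk of nonzero winding.
In each $U$, choose a root $x_U$ and a spanning tree of such edges.
Let $k(x)$ be the winding of the tree path from $x_U$ to $x$.
The function $k$ is bounded, because outside $[-B,B]$ the tree has only unit edges.

Call a square-integrable pair $(X,Y)$ a \emph{joint noise} if it hides $(1-i\alpha,-i)$ for all $i$.
Up to a linear change of coordinates, this is a private additive noise for the count and the sum.
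Every joint noise satisfies
\begin{equation}\label{eq:joint}
W(\alpha+\delta)\le\E(X+\delta Y)^2\qquad(\delta>-\alpha).
\end{equation}

Suppose that $\theta$ is free.
Then $k(y)-k(x)=\kappa_e$ on all rigid edges.
Let $X$ have law $g^*$, and let $Y-k(X)$ be independent Laplace noise of large scale.
The Laplace factor of the density is unchanged along rigid edges and their reverses.
Along all other edges, its change is absorbed by the slack of $g^*$.
So $(X,Y)$ is a joint noise with $\E X^2=\omega$ and $\E XY=\E Xk(X)$.

The same construction works for small reweightings of $g^*$ on components.
If $W'(\alpha)=2a_1$ exists, \eqref{eq:joint} forces $\E Xk(X)=a_1$ for all of them.
Hence, for a free offset,
\begin{equation}\label{eq:slope}
\sum_{x\in U}xk(x)g^*(x)=a_1\sum_{x\in U}g^*(x)\qquad\text{for every component }U.
\end{equation}

\subsection{Localization}
Choose a small radius $\eta_\theta<1/(4N)$ for each offset, as specified in the proof below.
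Cover $\R/\Lambda$ by finitely many of the resulting arcs, with centers $\theta\in\Theta$.
Take a smooth partition of unity $(\chi_\theta)$ subordinate to them, with $\chi_\theta=1$ within distance $2\eta$ of $\theta$ for some $\eta>0$.
To obtain it, first remove from each arc small closed neighborhoods of the other centers.

Let $Z$ hide every $1-i(\alpha+\delta)$, with $\E Z^2<\infty$.
When $\chi_\theta(Z)>0$, write $Z=X+\Xi$ with $X\in\theta+\Lambda$ and $|\Xi|<\eta_\theta$. Define
\[
\nu_x(S)=\E[\chi_\theta(Z)\one\{X=x,\ \Xi\in S\}],\quad
p_\theta=\E\chi_\theta(Z),\quad Q_\theta=\E[\chi_\theta(Z)\Xi^2],\quad
\rho=|\delta|\sum_{\theta\in\Theta}Q_\theta .
\]
Let $\sh_t$ translate a measure by $t$, and let $\|\cdot\|$ now denote the total variation norm.
For an edge $e$ from $x$ to $y$, put $\zeta_e=\nu_y-q\,\sh_{\kappa_e\delta}\nu_x$.

\begin{lemma}[Local lower bounds]\label{lem:local}
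The radii can be chosen so that the following hold for all small $|\delta|$, all such $Z$, and all $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] The negative part of each $\zeta_e$ has mass at most $C\rho$.
\item[(ii)] If $\theta$ is locked or not optimal, then $\E[\chi_\theta(Z)(Z^2-\omega)]\ge c\,(|\delta|^{2/3}p_\theta+Q_\theta)-C\rho$.
\item[(iii)] If $\theta$ is free and $W'(\alpha)=2a_1$ exists, then $\E[\chi_\theta(Z)(Z^2-\omega-2a_1\delta)]\ge Q_\theta-C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_x$ be the law of $Z-x$, and let $\bar\chi(\xi)=\chi_\theta(\theta+\xi)\one\{|\xi|<\eta_\theta\}$.
Then $\nu_x=\bar\chi P_x$ and $P_y\ge q\,\sh_{\kappa_e\delta}P_x$.
So the negative part of $\zeta_e$ has mass at most
\[
\int|\bar\chi(\xi+\kappa_e\delta)-\bar\chi(\xi)|\,P_x(d\xi)
\le C|\delta|\,\PP\big(\operatorname{dist}(Z,\Theta+\Lambda)>\eta\big)\le C\eta^{-2}\rho .
\]
This proves (i).

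Let $S_\theta=\sum_e\lambda_e\|\zeta_e\|$, and apply \eqref{eq:dual} to $g(x)=\|\nu_x\|$.
We have $\zeta_e\ge0$ on unit edges, and only finitely many other edges carry weight.
Hence
\begin{equation}\label{eq:basic}
\E[\chi_\theta(Z)(X^2-\omega_\theta)]\ge S_\theta-C\rho .
\end{equation}

\emph{Offsets that are not optimal.}
We have $Z^2\ge(1-\eta_\theta)X^2-\eta_\theta$.
Choose $\eta_\theta$ with $(1-\eta_\theta)\omega_\theta-\eta_\theta>\omega$.
Then \eqref{eq:basic} gives the lower bound $cp_\theta-C\rho$, and (ii) follows from $Q_\theta\le p_\theta$.

\emph{Optimal offsets.}
For $x\in U$, write
\[
\nu_x=g^*(x)\,\sh_{k(x)\delta}\pi_U+r_x,\qquad \pi_U=\nu_{x_U}/g^*(x_U).
\]
Then $r_{x_U}=0$, and $r_y=q\,\sh_{\kappa_e\delta}r_x+\zeta_e$ along each tree edge.
Thus $\|r_x\|=O(S_\theta)$ on $[-B,B]$.
Along the tails, the recursion contracts by $q$ and $\lambda_e$ has order $x^2$.
Summing gives
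\begin{equation}\label{eq:rem}
\sum_x(1+x^2)\|r_x\|\le C_\theta S_\theta,
\end{equation}
where $C_\theta$ depends only on the lattice problem.
Choose $\eta_\theta\le1/(8C_\theta)$.
For small $|\delta|$, each $r_x$ is supported in $[-2\eta_\theta,2\eta_\theta]$.
By \eqref{eq:mean}, the first moments of the $\pi_U$ cancel from $\E[\chi_\theta(Z)X\Xi]$, and so
\[
\big|\E[\chi_\theta(Z)X\Xi]-\delta R_\theta\big|\le S_\theta/4,\qquad
R_\theta=\sum_U\|\pi_U\|\sum_{x\in U}xk(x)g^*(x).
\]
Expanding $Z^2=(X+\Xi)^2$ and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:well}
\E[\chi_\theta(Z)(Z^2-\omega)]\ge\tfrac12S_\theta+Q_\theta+2\delta R_\theta-C\rho .
\end{equation}
In case (iii), \eqref{eq:slope} and \eqref{eq:rem} give $R_\theta=a_1p_\theta+O(S_\theta)$, which proves the claim.

Finally, let $\theta$ be locked, and let $x$ lie on the chosen closed walk, of winding $w\ne0$.
Since $g^*$ returns to its value, the walk has equally many forward and backward rigid edges.
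Following it gives $\|\nu_x-\sh_{w\delta}\nu_x\|\le CS_\theta$.
For $\delta\ne0$, put $j=\lceil|\delta|^{-2/3}\rceil$ and $t=j|w\delta|/2\ge|\delta|^{1/3}/2$.
The interval $(-t,t)$ is disjoint from its translate by $jw\delta$.
Hence
\[
\|\nu_x\|\le2\nu_x\{|\xi|\ge t\}+CjS_\theta\le C|\delta|^{-2/3}(Q_\theta+S_\theta).
\]
Join each root to $x$ by a fixed path.
Then (i) and \eqref{eq:rem} give $p_\theta\le C(\|\nu_x\|+S_\theta+\rho)$.
It follows that $|\delta|^{2/3}p_\theta\le C(Q_\theta+S_\theta+\rho)$, which also holds for $\delta=0$.
As $|R_\theta|\le Cp_\theta$, \eqref{eq:well} now gives (ii).
\end{proof}

\subsection{Cusps}
\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
Assume $\mu\le m/2$, so that $\alpha=1/\Delta$ and $N=\ell\Delta$.
If some optimal offset is free, Section~\ref{app:free} gives a joint noise with $\E X^2=\omega$.
By \eqref{eq:VW} and \eqref{eq:joint}, the quadratic polynomial
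\[
\mu'\mapsto\E\big((m-\mu')(X-\alpha Y)+Y\big)^2
\]
majorizes $V$ and equals it at $\mu$. This excludes a cusp.

If no offset is free, sum Lemma~\ref{lem:local}(ii) over $\Theta$.
The terms $cQ_\theta$ absorb $C\rho$ for small $|\delta|$, and $\sum_\theta p_\theta=1$.
Thus $W(\alpha+\delta)\ge\omega+c|\delta|^{2/3}$, and $V$ has a cusp by \eqref{eq:VW}.

(a) Here $1-m\alpha=-1$.
Each unit edge has a parallel edge with label $\pm m$, and far out both are rigid.
So every optimal offset is locked.

(b) The hypothesis gives $V(\mu)\le m^3\sigma^2<1/(4\ell^2)$, that is, $\omega<1/(4N^2)$.
At an optimal offset, $K$ is therefore a single point $y$, and the unique minimizer is proportional to $q^{d(\cdot,y)}$.
As $\ell$ is even and $N$ is odd, every step $(N-i\ell)/N$ has an odd numerator, so the graph is bipartite.
Hence each edge or its reverse is rigid.
The closed walk consisting of $N$ steps $1-\alpha$ followed by unit steps has winding $-N$.

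(c) Write $\mu=a/\ell$.
The graph is the square grid $\Z^2$ modulo the vector $(a,\ell-a)$, and it is drawn without crossings on a cylinder.
A rigid closed walk of nonzero winding contains a simple cycle of nonzero winding.
That cycle goes around the cylinder exactly once, so its length has the parity of $\ell$.
But a closed walk of rigid edges has even length.
For odd $\ell$, no offset is therefore locked.
Some offset is optimal, since otherwise the bound $cp_\theta-C\rho$ above, at $\delta=0$, would give $\omega\ge\omega+c$.
This offset is free.
\end{proof}

\subsection{Nowhere Smoothness}
\begin{lemma}[The Taylor polynomial is achievable]\label{lem:taylor}
Suppose that $W(\alpha+\delta)=\omega+2a_1\delta+a_2\delta^2+o(\delta^2)$ at the rational point $\alpha$.
Then some joint noise satisfies $\E(X+\delta Y)^2=\omega+2a_1\delta+a_2\delta^2$ for all $\delta$.
\end{lemma}

\begin{proof}
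Let $\delta\downarrow0$, and choose $Z$ feasible at $\alpha+\delta$ and within $o(\delta^2)$ of optimal.
Sum Lemma~\ref{lem:local} over $\Theta$.
For the offsets that are not free, $c\delta^{2/3}p_\theta$ absorbs $2a_1\delta p_\theta$.
We obtain
\[
(1-C\delta)\sum_{\theta\text{ free}}Q_\theta+c\sum_{\theta\text{ not free}}(\delta^{2/3}p_\theta+Q_\theta)\le(a_2+o(1))\delta^2 .
\]
Consider the measures $\sum_{\theta\text{ free}}\E[\chi_\theta(Z)\one\{(X,\Xi/\delta)\in\cdot\}]$ on $\R^2$.
Their masses tend to $1$.
Their two coordinates have second moments at most $\omega+o(1)$ and $a_2+o(1)$.
A subsequence thus converges weakly to the law of a pair $(X,Y)$ with $\E X^2\le\omega$ and $\E Y^2\le a_2$.

The first coordinate stays in a fixed discrete set, and rescaling turns the shift $\kappa_e\delta$ into $\kappa_e$.
Since $\rho\to0$, Lemma~\ref{lem:local}(i) shows that the limit is a joint noise.
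Comparing coefficients in \eqref{eq:joint} gives in turn $\E X^2=\omega$, $\E XY=a_1$, and $\E Y^2=a_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Suppose the contrary.
By symmetry and \eqref{eq:VW}, $W$ is $C^2$ on an open interval $J\subset(1/m,2/m)$.
By Lemma~\ref{lem:taylor} and \eqref{eq:joint}, $W$ lies below its second-order Taylor polynomial at each rational point of $J$.
By continuity, the same holds at every point of $J$.
Fix a compact subinterval $J'$ of positive length, and take a point that minimizes $W''$ on $J'$.
On $J'$, the function $W$ also lies above the Taylor polynomial at this point.
So $W$ is a quadratic polynomial on $J'$.

Choose rationals $\alpha_0\ne\alpha_1$ in the interior of $J'$.
Take $(X,Y)$ from Lemma~\ref{lem:taylor} at $\alpha_0$, and put $Z_0=X$ and $Z_1=X+(\alpha_1-\alpha_0)Y$.
Each $Z_j$ attains $W(\alpha_j)$.
Apply Lemma~\ref{lem:local} to $Z_j$ at $\alpha_j$ with $\delta=0$.
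All $Q_\theta$ vanish, so $Z_j$ is supported on finitely many cosets.
On each of them its conditional law is admissible, and so it must be a minimizer.
By Lemma~\ref{lem:lp}, both $Z_j$ have exactly geometric tails along unit steps outside some interval $[-M',M']$.

Let $P$ be the law of $(Z_0,Z_1)$, and let $e=(1,1)$.
We have $P(S\pm e)\ge qP(S)$ for all Borel sets $S$.
By the tail property, $P(S+e)=qP(S)$ for $S=\{z_0>M'\}$, and hence for all of its Borel subsets.
Likewise, $P(S-e)=qP(S)$ for Borel subsets of $\{z_1<-M'\}$.
For the quadrant $S=\{z_0>M',\ z_1<-M'-1\}$, these identities give
\[
P(S)=qP(S+e)=q^2P(S),
\]
so $P(S)=0$.
However, $P$ hides the linearly independent vectors $e$ and $(1-\alpha_0,1-\alpha_1)$.
All translates of $S$ by the lattice that they generate are therefore null sets.
These countably many translates cover $\R^2$, which is a contradiction.
\end{proof}

\end{document}
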